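\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\rj}{\mathrm{j}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\intB}{\int_{\mathbb{B}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Optimal causal downsampling and the frequency truncated norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
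A frequency truncated norm gives the least mean square error with which a scalar stationary signal can be downsampled and reconstructed using linear time-invariant filters. The filters that attain it are not causal. This paper solves the joint design of one causal analysis filter and one causal synthesis filter with a prescribed delay $d$. For every spectral density with integrable logarithm, the least error is given by a Nehari-type formula. For rational spectra, a semidefinite program gives this error exactly and yields rational optimal filters. For rational spectra and any number of channels, the least error exceeds the non-causal one by $\kappa d^{-2}+o(d^{-2})$, with an explicit $\kappa$. The results also hold for a continuous-time sampler and hold, where the semidefinite program requires zero delay.
\end{abstract}

\section{Introduction}

The frequency truncated norm of a scalar discrete-time system $G$,
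\[
\|G\|^2_{[\theta_1,\theta_2]}:=\frac1{2\pi}\int_{\theta_1}^{\theta_2}|G|^2\,d\theta ,
\]
is evaluated in closed form in \cite{shek}. The motivation there is a multirate design problem. A signal $y$ is the output of $G$ driven by real white noise $w$ of unit variance. Only the spectral density $S:=|G|^2$ matters, so we take $G\in H^2$ to be outer (minimum phase). This covers every spectral density with integrable logarithm. The signal passes through $r$ analysis filters $\chi_i$, is downsampled by a factor $M>r$, and is rebuilt by $r$ synthesis filters $\varrho_i$:
\[
s_i[m]=(\chi_i*y)[Mm],\qquad u[n]=\sum_{i=1}^r\sum_{m}\varrho_i[n-Mm]\,s_i[m].
\]
With a reconstruction delay $d\ge0$, the time averaged mean square error is
\[
J:=\frac1M\sum_{n=0}^{M-1}\mathbb{E}\,\big(y[n-d]-u[n]\big)^2 .
\]
If causality is ignored, the best filters pass the $r$ strongest frequencies out of each set $\{\theta+2\pi k/M\}$ of aliases \cite{tsat,unser}. Denote their error by $J_\infty$. For one channel,
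\begin{equation}\label{eq:dom}
J_\infty=\|G\|^2-\|G\|_\dom^2,\qquad
\|K\|_\dom^2:=\frac1{2\pi}\int_{-\pi/M}^{\pi/M}\max_k\big|K(\theta+\tfrac{2\pi k}M)\big|^2d\theta .
\end{equation}
Thus $\|K\|_\dom$ is the norm of $K$ truncated to its dominant frequencies. It equals $\|K\|_{[-\pi/M,\pi/M]}$ when the base band dominates, which is the case described in \cite{shek}.

These ideal filters cannot be implemented. Let $J_d$ be the infimum of $J$ over causal stable filters of unrestricted order. The minimization is not convex, because the two sets of filters multiply each other. This paper proves the following.
\begin{enumerate}
\item For $r=1$, every outer $G$ and every $d$,
\[
J_d=\|G\|^2-\min_K\|K\|_\dom^2 ,
\]
where $K$ ranges over all non-causal systems whose impulse response agrees with that of $z^{-d}G$ at times $n\ge0$. So causality replaces the truncated norm in \eqref{eq:dom} by its least value over all extensions (Theorem~\ref{thm:main}).
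\item For rational $G$ and every $r<M$,
\[
\lim_{d\to\infty}d^2(J_d-J_\infty)=-\frac\pi6\int_{\Omega\cap[-\pi,\pi]}S''\,d\theta ,
\]
where $\Omega$ is the passband of the ideal filters (Theorem~\ref{thm:rate}).
\item For $r=1$ and $G$ rational of McMillan degree $n_G$, a semidefinite program with two matrix inequalities of size at most $n_G+d+1$ gives $J_d$ and a rational optimal pair of filters. Both filters are stable if $G$ has no zero on the unit circle (Theorem~\ref{thm:sdp}).
\end{enumerate}

Earlier work imposes causality on one filter while the other is fixed. The best causal interpolator or hold for a given sampler is found in \cite{michaeli,mm12}, and the best causal sampler for a given hold in \cite{sm21}. The joint problem is solved without causality in \cite{tsat,unser,mm10}. Malvar and Staelin \cite{malvar} design a pair of FIR filters by an alternating iteration. For orthonormal FIR filters, where the synthesis filter is the time reverse of the analysis filter, the single-channel problem is convex \cite{moulin,tuqan}. In that class, \cite{kirac} gives a convergent window design, and closed forms for $M=2$ and special spectra. We know of no earlier exact solution of the joint causal problem, or of its sharp dependence on the delay.

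The closest method is that of Johannesson, Rantzer, Bernhardsson and Ghulchak \cite{johan}. They design a causal encoder and decoder for a noisy channel, without downsampling, by fixing the product of the two filters and factorizing it optimally. We borrow this idea. Their optimal filters generally need infinite memory, whereas those found here are finite dimensional for rational spectra. We also use the duality argument behind Nehari's theorem \cite[Ch.~IV]{garnett}, Sarason's maximal vector argument \cite{sarason}, and Vaaler's approximation of the sign function \cite{vaaler}.

Section~\ref{sec:finite} treats a fixed delay and Section~\ref{sec:large} a large delay. Section~\ref{sec:comp} derives the semidefinite program. Section~\ref{sec:cont} carries the results to continuous time. Two constructions needed in Section~\ref{sec:large} are in the appendix.

\emph{Notation:} We write $\rj:=\sqrt{-1}$ and $\lambda:=z^{-1}$. A filter $X=\sum_nx[n]\lambda^n$ is viewed as a function of $\theta$ through $\lambda=\e^{-\rj\theta}$. Filters have real coefficients, that is, $X(-\theta)=\overline{X(\theta)}$. The square integrable filters form a real Hilbert space $L^2$, with $\ip XY:=\frac1{2\pi}\int_{-\pi}^\pi X\bar Y\,d\theta$ and norm $\|\cdot\|$. Its causal subspace is $H^2$, with orthogonal projection $\Pi_+$ and orthogonal complement $H^2_-$. The bounded elements of $H^2$ form $H^\infty$. Standard facts on inner and outer functions are taken from \cite[Ch.~II]{garnett}. In particular, an $H^2$ function divided by an outer function is in $H^2$ whenever it is in $L^2$. For any $2\pi$-periodic $X$ put
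\[
X_k(\theta):=X(\theta+\tfrac{2\pi k}{M}),\qquad [X]:=\sum_{k=0}^{M-1}X_k,\qquad
\intB X:=\frac1{2\pi}\int_{-\pi/M}^{\pi/M}X\,d\theta ,
\]
so that $\intB[X]=\frac1{2\pi}\int_{-\pi}^\pi X\,d\theta$. For real-valued $X$, $\Phi_r(X)$ denotes $\intB$ of the sum of the $r$ largest of the $X_k$. Thus $\|K\|_\dom^2=\Phi_1(|K|^2)$, and $J_\infty=\|G\|^2-\Phi_r(S)$ for $r$ channels. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$.

\section{Finite delay case}\label{sec:finite}

Put $V:=\lambda^dG$, $g_i:=\chi_iG$ and $f_i:=\varrho_i/M$. Downsampling followed by upsampling maps $X$ to $[X]/M$. Hence the aliases of $u$ are obtained from those of $w$ by the matrix $F$ with entries $F_{kl}=\sum_i(f_i)_k(g_i)_l$, and
\begin{equation}\label{eq:J}
J=\intB\|\diag(V_k)-F\|_F^2 .
\end{equation}
We use \eqref{eq:J} to define $J\in[0,\infty]$ for all $f_i,g_i\in H^2$. The matrix $F$ has rank at most $r$. Its diagonal consists of the aliases of $T:=\sum_if_ig_i$. If $J$ is finite, then $T\in H^1\cap L^2\subset H^2$ and
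\begin{equation}\label{eq:Jexp}
J=\|V\|^2-2\ip TV+\intB\|F\|_F^2 .
\end{equation}
For $r=1$ we have $\|F\|_F^2=[|f|^2]\,[|g|^2]$.

\begin{lemma}\label{lem:weak}
For all $f_i,g_i\in H^2$ and $N\in H_-^2$, we have $J\ge\|V\|^2-\Phi_r(|V+N|^2)$.
\end{lemma}
\begin{proof}
Assume $J<\infty$ and let $K:=V+N$. Since $\ip TV=\ip TK$, equation \eqref{eq:Jexp} gives
\[
J=\|V\|^2-\|K\|^2+\intB\|\diag(K_k)-F\|_F^2 .
\]
By the Eckart--Young theorem, the last term is at least $\|K\|^2-\Phi_r(|K|^2)$.
\end{proof}

For one channel this bound is exact. The reason is that the Cauchy--Schwarz inequality $[|f|^2][|g|^2]\ge[|T|]^2$ can be made an equality with causal factors. What remains is the norm
\[
\|T\|_*^2:=\intB[|T|]^2 ,
\]
which is dual to $\|\cdot\|_\dom$.

\begin{theorem}\label{thm:main}
Let $r=1$, let $G\in H^2$ be outer, let $d\ge0$, and put
$\mu:=\inf_{N\in H^2_-}\|V+N\|_\dom^2$.
\begin{enumerate}
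\item[(a)] The minimum of $J$ over $f,g\in H^2$ is $\|V\|^2-\mu$, and
\begin{equation}\label{eq:convex}
\mu=\max_{T\in H^2}\big(2\ip TV-\|T\|_*^2\big).
\end{equation}
For any maximizer $T$, an optimal pair is given by
\begin{equation}\label{eq:factor}
g\text{ outer},\qquad |g|^2=\frac{M|T|}{[|T|]},\qquad f=\frac Tg .
\end{equation}
\item[(b)] $J_d=\|G\|^2-\mu$, and FIR filters $\chi,\varrho$ come arbitrarily close to this value.
\item[(c)] The infimum defining $\mu$ is attained by exactly one $K=V+N$, namely $K=[|T|]\,T/|T|$. In particular, $|K|$ has period $2\pi/M$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $T$ be any nonzero element of $H^2$ with $\|T\|_*<\infty$. Then $\log|T|$ is integrable. So is $\log[|T|]$, because $[|T|]\ge|T|$ and $[|T|]$ is square integrable. Hence the outer function $g$ in \eqref{eq:factor} exists, and $[|g|^2]=M$. The function $|f|^2=|T|[|T|]/M$ is integrable, so $f\in H^2$. Moreover $[|f|^2][|g|^2]=[|T|]^2$. By \eqref{eq:Jexp}, this pair has
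\begin{equation}\label{eq:JT}
J=\|V\|^2-\big(2\ip TV-\|T\|_*^2\big).
\end{equation}
Lemma~\ref{lem:weak} gives $J\ge\|V\|^2-\mu$ for every pair. So the expression in \eqref{eq:convex} never exceeds $\mu$. A small positive multiple of $V$, taken as $T$, shows that $\mu>0$.

It remains to find $T$ that attains $\mu$. The distance from $V$ to $H^2_-$ in the norm $\|\cdot\|_\dom$ is $\sqrt\mu$. By the Hahn--Banach theorem, there is a linear functional on $L^2$ that vanishes on $H^2_-$, equals $\mu$ at $V$, and is bounded by $\sqrt\mu\,\|\cdot\|_\dom$. Since $\|\cdot\|_\dom\le\|\cdot\|$, it has the form $\ip T\cdot$ with $T\in H^2$. The test function $X:=[|T|]\,T/|T|$ satisfies $\ip TX=\|T\|_*^2=\|X\|_\dom^2$. Therefore $\|T\|_*^2\le\mu$, and $2\ip TV-\|T\|_*^2\ge\mu$.

(b) Part (a) gives $J_d\ge\|V\|^2-\mu$, and $\|V\|=\|G\|$. Start from the pair \eqref{eq:factor}. As $g$ is bounded, $J$ is continuous in $f\in H^2$. So $f$ can be replaced by a polynomial at arbitrarily small cost. Then $J$ is continuous in $g\in H^2$. The functions $\chi G$ with polynomial $\chi$ are dense in $H^2$ because $G$ is outer.

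(c) The norm $\|\cdot\|_\dom$ is equivalent to $\|\cdot\|$, so a minimizer $K$ exists. Let $T$ maximize \eqref{eq:convex}. Comparing $T$ with its multiples gives $\ip TV=\|T\|_*^2=\mu$. Hence
\[
\mu=\ip TK\le\intB[|T||K|]\le\intB[|T|]\max_k|K_k|\le\|T\|_*\|K\|_\dom=\mu .
\]
All three inequalities are equalities, and $T\ne0$ almost everywhere. In turn, they show that $K$ has the phase of $T$, that the $|K_k|$ are all equal, and that their common value is $[|T|]$.
\end{proof}

By (c), $N=0$ can be optimal only if $S$ has period $2\pi/M$. For every other spectrum, a single channel has $J_d>J_\infty$ at every finite delay.

The theorem also gives a test of global optimality for an alternating design.

\begin{corollary}\label{cor:alt}
Let $r=1$ and let $f,g\in H^\infty$ be outer. Suppose that each of them minimizes $J$ over $H^2$ when the other is fixed. Then the pair is globally optimal.
\end{corollary}
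\begin{proof}
By \eqref{eq:Jexp}, the two stationarity conditions are
\[
[|f|^2]\,g-V\bar f\in H^2_-,\qquad [|g|^2]\,f-V\bar g\in H^2_- .
\]
Multiply the first by $\bar g$ and the second by $\bar f$, and subtract. The real-valued function $[|f|^2]|g|^2-[|g|^2]|f|^2$ then lies in $H^2_-$, so it is zero. Thus $K:=[|f|^2]\,g/\bar f$ satisfies $|K|^2=[|f|^2][|g|^2]$, which is bounded and has period $2\pi/M$. The first condition says that $K-V$ is orthogonal to $fH^2$. This subspace is dense in $H^2$, so $K-V\in H^2_-$. Finally, $\ip{fg}V=\ip{fg}K=\intB[|f|^2][|g|^2]=\|K\|_\dom^2$. So $J=\|V\|^2-\|K\|_\dom^2$, which is optimal by Lemma~\ref{lem:weak}.
\end{proof}

The formula of Theorem~\ref{thm:main} does not extend to $r\ge2$ with $\Phi_r$ in place of $\Phi_1$. For $G=1$ and $d=0$, only the values $y[Mm]$ can be estimated, so $J_0=1-1/M$. The best bound in Lemma~\ref{lem:weak} is then $1-r/M$. The next section shows that the lemma is nevertheless sharp to order $d^{-2}$ for every $r$ when $G$ is rational.

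\section{Large delay case}\label{sec:large}

In this section $G$ is rational and $1\le r<M$. Then $S$ is even and real analytic, so two aliases of $S$ are either identical or meet finitely often per period. For $\theta\in(0,\pi/M)$, select the $r$ frequencies $\theta+2\pi k/M$ at which $S$ is largest, breaking ties by the index $k$. Extend the selection by symmetry and $2\pi$-periodicity. Up to isolated points, this gives a symmetric set $\Omega\subset\R$ made of finitely many disjoint closed intervals of positive length per period. It satisfies $[1_\Omega]=r$ almost everywhere.

Let $\cA$ consist of the multiples of $\pi/M$ and all aliases of the endpoints of $\Omega$. This set is discrete, symmetric and $2\pi/M$-periodic. Let $\Lambda$ be the sum of the $r$ largest $S_k$. It is continuous, and it equals $[S1_\Omega]$ off $\cA$. Since $\Lambda'$ is periodic,
\begin{equation}\label{eq:kappa}
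\kappa:=-\frac\pi6\int_{\Omega\cap[-\pi,\pi]}S''\,d\theta
=\frac\pi6\sum_{\alpha\in\cA\cap[0,2\pi/M)}\big(\Lambda'(\alpha+)-\Lambda'(\alpha-)\big).
\end{equation}
Each jump is nonnegative, because $\Lambda$ is a maximum of smooth functions. So $\kappa>0$ exactly when $\Lambda$ has a corner.

There are two difficulties in finding the effect of the delay. The lower bound must cover filters of every order. For this we use Lemma~\ref{lem:weak}, with an $N$ whose effect is to replace the frequency variable by a staircase near each corner of $\Lambda$. The upper bound needs exactly the right transition at each band edge, and it needs the $r$ channels to remain nearly orthonormal there. This is arranged in the appendix.

\begin{theorem}\label{thm:rate}
Let $G\in H^2$ be rational and outer, and let $1\le r<M$. Then
\[
J_d=J_\infty+\frac{\kappa}{d^2}+o(d^{-2})\qquad(d\to\infty).
\]
This asymptotic error is achieved by FIR filters of order at most $d$. If $r=1$ and the base band is dominant, then $\kappa=\frac\pi3|S'(\pi/M)|$.
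\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $\eta$ be the square of the Fourier transform of a smooth even probability density supported in $[-\frac12,\frac12]$. It is an even Schwartz function with $0\le\eta\le1=\eta(0)$ and spectrum in $[-1,1]$. Fix $\epsilon\in(0,1)$ and an integer $\ell\ge2$. Define
\[
\zeta_+(t):=t\,\eta(\epsilon t)\sum_{m=1}^{\ell-1}\Big(1-\frac m\ell\Big)\e^{\rj mt},\qquad \zeta:=2\re\zeta_+ .
\]
Then $\zeta(t)=t\,\eta(\epsilon t)(k_\ell(t)-1)$, where $k_\ell\ge0$ is the Fej\'er kernel. So $\zeta$ is odd, and
\begin{equation}\label{eq:sign}
t+\zeta(t)\ge0\quad\text{for }t\ge0 .
\end{equation}
Two integrations by parts and the Riemann--Lebesgue lemma show that $\int_0^\infty t\,\eta(\epsilon t)\cos(mt)\,dt\to-m^{-2}$ as $\epsilon\to0$. Hence
\begin{equation}\label{eq:zeta}
\lim_{\ell\to\infty}\lim_{\epsilon\to0}\int_0^\infty\zeta\,dt=-2\sum_{m\ge1}\frac1{m^2}=-\frac{\pi^2}3 .
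\end{equation}

Let $D:=(d+1)/(1-\epsilon)$. For $\alpha\in\cA$ put $c_\alpha:=S'(\alpha)/\overline{G(\alpha)}$. If $G(\alpha)=0$, then $S'(\alpha)=0$ and we put $c_\alpha:=0$. Define
\begin{equation}\label{eq:Delta}
\Delta(\theta):=\frac1D\sum_{\alpha\in\cA}c_\alpha\,\zeta_+\big(D(\theta-\alpha)\big),\qquad
U(\theta):=\frac1D\sum_{\alpha\in\cA}S'(\alpha)\,\zeta\big(D(\theta-\alpha)\big).
\end{equation}
The function $\Delta$ has real coefficients, because $c_{-\alpha}=-\bar c_\alpha$ and $\zeta_+(-t)=-\overline{\zeta_+(t)}$. The spectrum of $\zeta_+$ lies in $[1-\epsilon,\infty)$, so $\Delta$ contains only terms $\e^{\rj m\theta}$ with $m\ge d+1$. Thus $N:=\lambda^d\Delta\in H_-^2$. Moreover,
\[
|V+N|^2-S-U=|\Delta|^2+\frac2D\re\sum_{\alpha\in\cA}\big(\overline{G(\theta)}-\overline{G(\alpha)}\big)c_\alpha\,\zeta_+\big(D(\theta-\alpha)\big).
\]
The right side has $L^1$ norm $O(D^{-3})$, since $G$ is Lipschitz and $\zeta_+$ is a Schwartz function. The functional $\Phi_r$ is Lipschitz in the $L^1$ norm. So Lemma~\ref{lem:weak} gives
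\begin{equation}\label{eq:low}
J_d-J_\infty\ge\Phi_r(S)-\Phi_r(S+U)-O(D^{-3}).
\end{equation}

Split a period of length $2\pi/M$ into fixed intervals, each containing one point $\alpha\in\cA$ in its interior and no other point of $\cA$ in its closure. On such an interval write $\theta=\alpha+t/D$. Uniformly there, $U_k(\theta)=S_k'(\alpha)\zeta(t)/D+O(D^{-3})$. We drop the last term, which changes \eqref{eq:low} by $O(D^{-3})$. For fixed $t$,
\[
S_k(\theta)+\frac{S_k'(\alpha)\zeta(t)}D=S_k\Big(\alpha+\frac{t+\zeta(t)}D\Big)+O(D^{-2}).
\]
So the change in the sum of the $r$ largest aliases, multiplied by $D$, equals
\[
D\Big(\Lambda\Big(\alpha+\frac{t+\zeta(t)}D\Big)-\Lambda\Big(\alpha+\frac tD\Big)\Big)+O(D^{-1}).
\]
By \eqref{eq:sign}, this tends to $\Lambda'(\alpha\pm)\zeta(t)$ for $\pm t>0$. It is also bounded in modulus by $\sum_k|S_k'(\alpha)|\,|\zeta(t)|$. Dominated convergence and \eqref{eq:kappa} give
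\[
\lim_{D\to\infty}D^2\big(\Phi_r(S+U)-\Phi_r(S)\big)=\frac1{2\pi}\cdot\frac{6\kappa}\pi\int_0^\infty\zeta\,dt .
\]
Therefore
\[
\liminf_{d\to\infty}d^2(J_d-J_\infty)\ge-(1-\epsilon)^2\,\frac{3\kappa}{\pi^2}\int_0^\infty\zeta\,dt .
\]
By \eqref{eq:zeta}, the right side can be made arbitrarily close to $\kappa$.

\emph{Upper bound.} Take the smooth vector function $q$ of Lemma~\ref{lem:frame} and the polynomial $a$ of Lemma~\ref{lem:window}, with $p=|a|^2$. Let $\tilde q$ be the Fourier sum of $q$ of degree $m:=\lceil\sqrt d\,\rceil$. Since $q$ is infinitely differentiable, $\tilde q=q+O(d^{-3})$ uniformly. The entries $Y^{(i)}$ of $Y:=\lambda^ma\tilde q$ are real polynomials in $\lambda$ of degree at most $d':=d+2m$. For the delay $d'$, choose
\[
\chi_i:=\sqrt M\,Y^{(i)},\qquad\varrho_i:=\lambda^{d'}\bar\chi_i .
\]
Let $W$ be the $r\times M$ matrix whose columns are the aliases $Y_k$. Then \eqref{eq:J} becomes
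\begin{equation}\label{eq:JW}
J=\intB\tr\big((I-W^*W)^2\diag(S_k)\big).
\end{equation}
By Lemma~\ref{lem:window}, $WW^*=[p\,\tilde q\tilde q^*]=I+O(d^{-3})$. Hence
\[
(I-W^*W)^2=I-W^*W+W^*(WW^*-I)W=I-W^*W+O(d^{-3}).
\]
Using Lemma~\ref{lem:window} again,
\[
J_{d'}\le\|G\|^2-\intB[Sp|q|^2]+O(d^{-3})=J_\infty+\kappa d^{-2}+O(d^{-3}).
\]
The same error is available at every delay larger than $d'$, by delaying the synthesis filters. Since $d'=d+O(\sqrt d)$, the upper bound follows. The last statement is \eqref{eq:kappa} with $\Omega\cap[-\pi,\pi]=[-\pi/M,\pi/M]$.
\end{proof}

The theorem also determines the convergence rate of the optimal FIR compaction filters of \cite{kirac,moulin,tuqan}, for every $M$ and every rational spectrum.

\begin{corollary}\label{cor:compaction}
Let $r=1$ and let $G$ be as in Theorem~\ref{thm:rate}. The maximum of $\|\chi G\|^2/M$ over FIR filters $\chi$ of order at most $d$ with $[|\chi|^2]=M$ is
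\[
\|G\|_\dom^2-\kappa d^{-2}+o(d^{-2}).
\]
\end{corollary}
\begin{proof}
For such a $\chi$, take $\varrho=\lambda^d\bar\chi$. Then $WW^*=1$ in \eqref{eq:JW}, so $J=\|G\|^2-\|\chi G\|^2/M$. The maximum is therefore at most $\|G\|^2-J_d$, and Theorem~\ref{thm:rate} applies. Conversely, use Lemma~\ref{lem:window} with $q=1$. There $[p]$ is a constant equal to $1+O(d^{-3})$, and $\chi:=(M/[p])^{1/2}a$ achieves the stated value.
\end{proof}

\section{Computation}\label{sec:comp}

We return to $r=1$ and a fixed delay. The convex problem \eqref{eq:convex} is infinite dimensional. For rational $G$, it can be replaced by a finite one without approximation.

Take a minimal realization of the impulse response of $V$, normalized so that
\[
V=C(I-\lambda A)^{-1}B,\qquad AA^T+BB^T=I .
\]
The matrix $A$ is Schur. Its size $\nu$ is the McMillan degree of $\lambda V$, so $\nu\le n_G+d+1$. Let $P$ solve
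\[
A^TPA-P+C^TC=0 ,
\]
and put $b:=(I-\lambda A)^{-1}B$. For $\phi\in H^2$, write $\phi(A):=\sum_n\phi[n]A^n$.

Let $\cE$ be the subspace of $H^2$ formed by the functions of $\lambda^M$. Choose an orthonormal basis $E^{(1)},\dots,E^{(\nu)}$ of
\[
\cE_0:=\operatorname{span}\Big\{\frac{\lambda^{Mi}}{\det(I-\lambda^MA^M)}:\ 0\le i<\nu\Big\}\subset\cE .
\]
For a symmetric $\nu\times\nu$ matrix $Z$, define
\[
L_k:=E^{(k)}(A),\qquad\cG(Z):=\big(\tr(L_kZL_l^T)\big)_{k,l=1}^\nu .
\]

\begin{theorem}\label{thm:sdp}
Let $r=1$ and let $G\in H^2$ be rational and outer. Then
\begin{equation}\label{eq:sdp}
J_d=B^TPB-\frac1M\max\big\{\tr(PZ):\ Z\succeq0,\ \cG(Z)\preceq I\big\}.
\end{equation}
Let $Z$ be any maximizer. Then $\cG(Z)$ has a unit eigenvector $\xi$ with eigenvalue $1$. Put
\[
E:=\sum_k\xi_kE^{(k)},\qquad\psi:=Z^{1/2}E(A)^Tb .
\]
Let $E_o\in\cE$ be the outer factor of $E$, and let $\gamma$ be the scalar outer function with $|\gamma|=|\psi|$. Then $\gamma=c^Tb$ for some $c\in\R^\nu$, and the pair
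\begin{equation}\label{eq:filters}
g=\frac{c^Tb}{E_o},\qquad\varrho=C(I-\lambda A)^{-1}g(A)B
\end{equation}
attains $J_d$. Both $g$ and $\varrho$ are rational and stable. The analysis filter $\chi=g/G$ is rational and causal, and it is stable if $G$ has no zero on the unit circle.
\end{theorem}
\begin{proof}
\emph{Reduction to the state space.} Define $R:H^2\to\R^\nu$ by $Rh:=h(A)B$. Its adjoint is $R^*x=x^Tb$, and $RR^*=\sum_nA^nBB^T(A^T)^n=I$. So $R$ is a contraction, and $\Pi:=R^*R$ is the orthogonal projection onto $\cX:=\{x^Tb:x\in\R^\nu\}$. Also $R(\phi h)=\phi(A)Rh$ whenever $\phi$, $h$ and $\phi h$ are in $H^2$.

Let $\cH h:=\Pi_+(V\bar h)$. Its $n$th coefficient is $\sum_mh[m]CA^{n+m}B=CA^nRh$. Therefore
\begin{equation}\label{eq:hankel}
\cH h=C(I-\lambda A)^{-1}Rh,\qquad\|\cH h\|^2=(Rh)^TP(Rh).
\end{equation}
For $\phi\in H^\infty$ we also have
\begin{equation}\label{eq:shift}
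\cH(\phi h)=\Pi_+(\bar\phi\,\cH h),\qquad\Pi_+(\bar\phi\,b)=\phi(A)b .
\end{equation}
Call $g\in H^2$ \emph{normalized} if $[|g|^2]=M$. For such a $g$, equation \eqref{eq:Jexp} reads $J=\|V\|^2-2\ip f{\cH g}+M\|f\|^2$. So the best synthesis filter is $\varrho=Mf=\cH g$, with error $\|V\|^2-\|\cH g\|^2/M$. The optimal $g$ in Theorem~\ref{thm:main} is normalized. Hence
\begin{equation}\label{eq:Mmu}
M\mu=\max\{\|\cH g\|^2:\ g\text{ normalized}\}.
\end{equation}
As $\|V\|^2=B^TPB$, we must show that the maximum in \eqref{eq:sdp} is $M\mu$.

\emph{The program is a relaxation.} For $\phi\in\cE$, the entries of $\phi(A)$ are the inner products of $\phi$ with the entries of $(I-\lambda^MA^M)^{-1}$. These entries lie in $\cE_0$, so $\phi(A)$ depends only on the projection of $\phi$ onto $\cE_0$. Thus $\cG(Z)\preceq I$ is equivalent to
\begin{equation}\label{eq:feas}
\tr\big(\phi(A)Z\phi(A)^T\big)\le\|\phi\|^2\quad\text{for all }\phi\in\cE .
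\end{equation}
Taking $\phi=1$ gives $\tr Z\le1$, so the feasible set is compact. If $g$ is normalized and $\phi\in\cE$, then
\[
|\phi(A)Rg|=|R(\phi g)|\le\|\phi g\|=\|\phi\| .
\]
So $Z=(Rg)(Rg)^T$ is feasible, with value $\|\cH g\|^2$. The maximum is therefore at least $M\mu>0$. At a maximizer $Z$ the largest eigenvalue of $\cG(Z)$ is $1$, since otherwise $Z$ could be scaled up.

\emph{The function $g$ in \eqref{eq:filters} is normalized.} Let $z_1,\dots,z_\nu$ be the columns of $Z^{1/2}$. Define $\Gamma:\cE\to\cX^\nu$ by
\[
\Gamma\phi:=\big(R^*\phi(A)z_i\big)_{i=1}^\nu .
\]
By \eqref{eq:feas}, $\Gamma$ is a contraction. Also $\Gamma E=\psi$ and $\|\psi\|=\|E\|=1$. For bounded $\beta\in\cE$ we have $\Gamma(\beta\phi)=\Pi(\beta\,\Gamma\phi)$, with $\Pi$ acting on each entry.

Write $E=\beta E_o$ with $\beta\in\cE$ inner, and put $\psi^o:=\Gamma E_o$. Then
\[
1=\|\psi\|=\|\Pi(\beta\psi^o)\|\le\|\psi^o\|\le\|E_o\|=1 .
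\]
It follows that $\psi=\beta\psi^o$ and $\Gamma^*\Gamma E_o=E_o$. For every $m\ge0$,
\[
\ip{\lambda^{Mm}\psi^o}{\psi^o}=\ip{\Gamma(\lambda^{Mm}E_o)}{\Gamma E_o}=\ip{\lambda^{Mm}E_o}{E_o}.
\]
These identities say that the real periodic functions $[|\psi^o|^2]$ and $M|E_o|^2$ have the same Fourier coefficients. Since $|\gamma|=|\psi^o|$, we get $[|\gamma|^2]=M|E_o|^2$. So $g:=\gamma/E_o$ is normalized and belongs to $H^\infty$.

The functions $\phi_i:=\psi_i^o/\gamma$ are in $H^\infty$ and satisfy $\sum_i|\phi_i|^2=1$. Hence
\[
\gamma=\sum_i\bar\phi_i\psi^o_i=\sum_i\Pi_+(\bar\phi_i\psi^o_i),
\]
which lies in $\cX$ by \eqref{eq:shift}. So $\gamma=c^Tb$. The outer factor of the rational function $E$ is rational, and so $g$ is rational.

\emph{The pair is optimal.} Apply $R$ to $\psi^o_i=E_o\phi_ig$. This gives $E_o(A)z_i=E_o(A)R(\phi_ig)$. The matrix $E_o(A)$ is invertible, because $E_o$ has no zero in $|\lambda|<1$. So $z_i=R(\phi_ig)$. By \eqref{eq:hankel}, \eqref{eq:shift} and \eqref{eq:Mmu},
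\[
M\mu\le\tr(PZ)=\sum_i\|\cH(\phi_ig)\|^2\le\sum_i\|\bar\phi_i\,\cH g\|^2=\|\cH g\|^2\le M\mu .
\]
Equality holds throughout. This proves \eqref{eq:sdp} and the optimality of $g$ together with $\varrho=\cH g$.
\end{proof}

The maximizer $Z$ need not have rank one. The filter $b$ maps $w$ to the state $x[n]=Ax[n-1]+Bw[n]$, and $E_o$ is a function of $\lambda^M$. So an optimal downsampler reads a single linear functional $c^Tx[Mm]$ of the state and whitens it at the low rate.

As an example, take $G=3+2\lambda$, $M=2$ and $d=0$. Then
\[
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad
C=\begin{bmatrix}3&2\end{bmatrix},\quad P=\begin{bmatrix}13&6\\6&4\end{bmatrix}.
\]
Since $A^2=0$, the constraint is $\tr Z\le1$. The eigenvalues of $P$ are $16$ and $1$. Hence $J_0=13-8=5$, attained by
\[
\chi=\frac{2+\lambda}{\sqrt5\,(3+2\lambda)},\qquad\varrho=\frac{4(2+\lambda)}{\sqrt5}.
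\]
The extension in Theorem~\ref{thm:main}(c) is $K=4(2+\lambda)/(2+\lambda^{-1})$. For comparison, $J_\infty=13/2-12/\pi\approx2.68$ and $\kappa=4\pi$. The other eigenvector of $P$ gives $g=-\varrho=(1-2\lambda)/\sqrt5$. Each of these two filters is optimal when the other is fixed, yet $J=25/2$. So the word ``outer'' cannot be dropped from Corollary~\ref{cor:alt}.

\section{A note on continuous-time sampling}\label{sec:cont}

Now let time be real, with sampling period $M>0$ and real delay $d\ge0$. The frequency $\theta$ ranges over $\R$. We put $s=\rj\theta$ and read $\lambda^t$ as $\e^{-st}$. The space $H^2$ is the Hardy space of the right half-plane, and the aliases are indexed by $k\in\Z$. The definition of $\intB$ is unchanged.

The $i$th sampler delivers $s_i[m]=(g_i*w)(mM)$ with $g_i\in H^2$. Since $G$ is outer, such samples are exactly the mean square limits of linear functionals of the past of $y$. The holds produce $u(t)=\sum_{i,m}\varrho_i(t-mM)s_i[m]$ with $\varrho_i=Mf_i\in H^2$. The error averaged over one period is again \eqref{eq:J}, now with the Hilbert--Schmidt norm. Let $J_d$ be its infimum over $f_i,g_i\in H^2$.

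\begin{theorem}\label{thm:cont}
Let $G\in H^2$ be an outer continuous-time system.
\begin{enumerate}
\item[(i)] For $r=1$ and every $d\ge0$, Theorem~\ref{thm:main}(a) holds.
\item[(ii)] If $G$ is rational and $r\ge1$, then $d^2(J_d-J_\infty)\to-\frac\pi6\int_\Omega S''\,d\theta$ as $d\to\infty$. Here $\Omega\subset\R$ carries the $r$ largest aliases of $S$.
\item[(iii)] Let $r=1$, $d=0$ and $G=C(sI-A)^{-1}B$, with $A$ Hurwitz and $A+A^T+BB^T=0$. Let $A^TP+PA+C^TC=0$. Then \eqref{eq:sdp} holds, and \eqref{eq:filters} is an optimal pair, after the replacements
\[
(I-\lambda A)^{-1}\to(sI-A)^{-1},\qquad A^M\to\e^{AM},\qquad\phi(A)\to\phi|_{s=-A}.
\]
Here $\cE$ consists of the functions $\sum_{m\ge0}e_m\e^{-smM}$, with squared norm $\sum_me_m^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:weak} is unchanged, since the Eckart--Young theorem holds for Hilbert--Schmidt operators. We list the changes in the other proofs.

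(i) Let $T\in H^2$ be nonzero with $\|T\|_*<\infty$. Then $\log|T|$ and the periodic function $\log[|T|]$ are integrable against $d\theta/(1+\theta^2)$. So \eqref{eq:factor} defines $f,g\in H^2$, and \eqref{eq:JT} holds. To see that $\mu>0$, use a small positive multiple of $T=V/(1+s)$. It has $\ip TV>0$, and $\|T\|_*<\infty$ by the Cauchy--Schwarz inequality. In the Hahn--Banach step, use $X=1_I\,[|T|1_I]\,T/|T|$ for a bounded symmetric interval $I$. This gives $\|T1_I\|_*^2\le\mu$. Now let $I$ increase to $\R$.

(ii) The function $S$ has finitely many zeros and tends to zero at infinity. So its $r$th largest alias is continuous and has a positive minimum. Choose $\theta_0$ such that $S$ is less than half of this minimum for $|\theta|\ge\theta_0$. Then $\Omega\subset[-\theta_0,\theta_0]$ is a finite union of intervals, and \eqref{eq:kappa} holds with the integral over $\Omega$.

For the lower bound, restrict the sums in \eqref{eq:Delta} to $|\alpha|\le\theta_0+2\pi/M$. Since $U=O(1/D)$ uniformly, the frequencies with $|\theta|\ge\theta_0$ do not enter the $r$ largest aliases for large $D$. The rest of that argument is unchanged.

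For the upper bound, Lemma~\ref{lem:frame} gives a smooth $q$ of compact support. Obtain $\tilde q$ by truncating its impulse response to $[-m,m]$. The sum in \eqref{eq:p0} is now finite, and its terms other than the nearest one are $O(d^{-3}(1+|\theta|)^{-3})$. Replace the constant $c_0d^{-3}$ in Lemma~\ref{lem:window} by $c_0d^{-3}(\theta-\sin\theta)/\theta^3$. This function is positive, has exponential type $1$, and is comparable to $d^{-3}(1+\theta^2)^{-1}$. For $d\ge1$, the function $p$ is then even, nonnegative, integrable and of exponential type at most $d$. By the Akhiezer factorization \cite[\S7.5]{boas}, $p=|a|^2$, where $a$ has a real square integrable impulse response supported in $[0,d]$. The remainders in Lemma~\ref{lem:window} are $O(d^{-3}(1+\theta^2)^{-1})$, so their sums over the aliases remain $O(d^{-3})$. Thus $[p]$ is bounded, \eqref{eq:window} holds, and the calculation following \eqref{eq:JW} applies.

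(iii) Now $Rh=\int_0^\infty h(t)\e^{At}B\,dt$, where $h(t)$ is the impulse response of $h$. The two Lyapunov equations give $RR^*=I$ and \eqref{eq:hankel}. For $\phi\in\cE$ the squared norm is $M\intB|\phi|^2$, so $\|\phi g\|=\|\phi\|$ for normalized $g$, as before. The rational outer function $E_o$ of $\e^{-sM}$ is a constant times a quotient of products of factors $1-\rho\,\e^{-sM}$ with $|\rho|\le1$. Each factor has positive real part in the right half-plane, so $E_o$ is outer there. With these facts and part (i), the proof of Theorem~\ref{thm:sdp} applies line by line.
\end{proof}

In case (iii) the optimal sampler is an ideal sampler of $c^Tx(t)$, where $\dot x=Ax+Bw$, followed by a rational discrete-time filter. The optimal hold function is $C\e^{At}Rg$.

\section{Conclusions}

For one channel, the least error of causal downsampling with a given delay is determined by the least frequency truncated norm among all non-causal extensions of the signal model. For rational spectra, one semidefinite program followed by scalar spectral factorizations gives jointly optimal filters. For rational spectra and any number of channels, the price of causality is $\kappa d^{-2}+o(d^{-2})$, where $\kappa$ depends only on the slopes of the spectrum at the ideal band edges. The exact optimum at a fixed delay for two or more channels is not determined here, and neither is the case of vector signals.

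\appendix
\section{Appendix}

This appendix constructs the filters used in the proof of Theorem~\ref{thm:rate}. The notation is that of Section~\ref{sec:large}.

\begin{lemma}\label{lem:frame}
There is an infinitely differentiable $2\pi$-periodic function $q:\R\to\mathbb{C}^r$, with $q(-\theta)=\overline{q(\theta)}$, such that $|q|=1$ on a neighbourhood of $\Omega$, $q$ is constant near each point of $\cA$, and $[1_\Omega\,qq^*]=I$ off $\cA$. For $r=1$ one can take $q=1$.
\end{lemma}
\begin{proof}
Work modulo $2\pi$. For $\alpha\in\cA\cap[0,\pi/M]$, let $I_+$ (respectively $I_-$) be the set of aliases of $\alpha$ that have $\Omega$ immediately to their right (respectively left). Each set has $r$ elements. Assign an orthonormal basis of $\mathbb{C}^r$ to $I_+$. Match $I_+\setminus I_-$ bijectively with $I_-\setminus I_+$, and give matched points the same vector. Then $I_-$ also carries an orthonormal basis.

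For $\alpha=0$ and $\alpha=\pi/M$ we have $I_-=-I_+$, and the assignment must respect conjugation. In these two cases match $\theta$ with $-\theta$. Use one real coordinate vector for each matched pair, and one for each point of $I_+\cap I_-$ equal to its own negative. For each remaining pair $\pm\theta$ in $I_+\cap I_-$, use $(e\pm\rj e')/\sqrt2$ with two unused coordinate vectors $e,e'$.

Between consecutive points of $\cA\cap[0,\pi/M]$, the indices of the $r$ aliases in $\Omega$ do not change. The unitary group is connected. So the bases at the two ends can be joined by a smooth path of orthonormal bases that is constant near the ends. Extending by conjugate symmetry defines $q$ on $\Omega$. Continue $q$ as a constant slightly beyond each endpoint of $\Omega$. Then cut it off to zero, smoothly and symmetrically, within a third of the distance to the next point of $\cA$.
\end{proof}

\begin{lemma}\label{lem:window}
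Let $q$ be as in Lemma~\ref{lem:frame}. For each $d\ge1$ there is a real polynomial $a$ in $\lambda$, of degree at most $d$, such that $p:=|a|^2$ has the following properties. The sum $[p]$ is a constant equal to $r+O(d^{-3})$, and, uniformly in $\theta$,
\begin{equation}\label{eq:window}
[p\,qq^*]=I+O(d^{-3}),\qquad\intB[Sp|q|^2]=\Phi_r(S)-\kappa d^{-2}+O(d^{-3}).
\end{equation}
\end{lemma}
\begin{proof}
Consider the odd entire function
\[
\Psi(x):=\Big(\frac{\sin\pi x}\pi\Big)^2\Big(\sum_{m\ne0}\frac{\sgn m}{(x-m)^2}+\frac2x\Big).
\]
By \cite[Theorem 6]{vaaler}, $\Psi'$ is integrable and
\[
\omega(t):=\frac12\int_\R\Psi'(x)\e^{-2\pi\rj xt}dx=
\begin{cases}\pi t(1-|t|)\cot\pi t+|t|,&0<|t|<1,\\0,&|t|\ge1,\end{cases}
\]
with $\omega(0)=1$. In particular,
\begin{equation}\label{eq:omega}
\omega(t)=1-\frac{\pi^2}3t^2+O(|t|^3)\quad\text{uniformly on }\R .
\end{equation}
Put $\delta:=\sgn-\Psi$. The identity $\sum_{m\in\Z}(x-m)^{-2}=\pi^2/\sin^2\pi x$ gives, for $x>0$,
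\[
\delta(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\sum_{m\ge0}\Big(\frac1{x+m}-\frac1{x+m+1}\Big)^2 .
\]
So $0\le\delta(x)\le1$ and $\delta(x)=O(x^{-3})$ for $x>0$.

Let $p_0$ be the convolution on $\R$ of $1_\Omega$ with the derivative of $\theta\mapsto\frac12\Psi(\theta d/2\pi)$. This multiplies the $n$th Fourier coefficient of $1_\Omega$ by $\omega(n/d)$. Hence $p_0$ is an even trigonometric polynomial of degree at most $d$, and $[p_0]=r$. Integration by parts gives, off $\cA$,
\begin{equation}\label{eq:p0}
p_0(\theta)=1_\Omega(\theta)-\frac12\sum_{\alpha\in\partial\Omega}\sigma_\alpha\,\delta\Big(\frac{(\theta-\alpha)d}{2\pi}\Big),
\end{equation}
where $\sigma_\alpha=\pm1$ is the jump of $1_\Omega$ at $\alpha$. Keeping only the endpoint nearest to $\theta$ gives a number in $[0,1]$. The other terms add up to $O(d^{-3})$, uniformly in $\theta$. So $p:=p_0+c_0d^{-3}$ is nonnegative for a suitable constant $c_0$. The Fej\'er--Riesz theorem gives $p=|a|^2$.

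Fix a small neighbourhood of $\cA$ on which $q$ is locally constant. Outside it, $p=1_\Omega+O(d^{-3})$, and the first estimate in \eqref{eq:window} follows from Lemma~\ref{lem:frame}. Near $\alpha_0\in\cA$, equation \eqref{eq:p0} gives
\[
[p\,qq^*]=I-\frac12\,\delta\Big(\frac{(\theta-\alpha_0)d}{2\pi}\Big)\sum_\alpha\sigma_\alpha\,q(\alpha)q(\alpha)^*+O(d^{-3}).
\]
Here $\alpha$ runs over the aliases of $\alpha_0$ that are endpoints of $\Omega$. The sum is the jump of $[1_\Omega\,qq^*]$ at $\alpha_0$, which is zero. This proves the first estimate.

For the second, note that $p=O(d^{-3})$ wherever $|q|\ne1$. So $p|q|^2$ may be replaced by $p_0$. The Fourier coefficients of $S$ decay exponentially. Moving the convolution onto $S$ and using \eqref{eq:omega}, we obtain
\[
\intB[Sp_0]=\frac1{2\pi}\int_{\Omega\cap[-\pi,\pi]}\Big(S+\frac{\pi^2}{3d^2}S''\Big)d\theta+O(d^{-3})
=\Phi_r(S)-\kappa d^{-2}+O(d^{-3}).\qedhere
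\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{boas} R.~P. Boas, \emph{Entire Functions}. Academic Press, 1954.

\bibitem{garnett} J.~B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.

\bibitem{johan} E.~Johannesson, A.~Rantzer, B.~Bernhardsson and A.~Ghulchak, Optimal linear joint source-channel coding with delay constraint. arXiv:1203.6318, 2012.

\bibitem{kirac} A.~Kirac and P.~P. Vaidyanathan, Theory and design of optimum FIR compaction filters. \emph{IEEE Trans. Signal Process.} 46, 1998.

\bibitem{malvar} H.~S. Malvar and D.~H. Staelin, Optimal FIR pre- and postfilters for decimation and interpolation of random signals. \emph{IEEE Trans. Commun.} 36, 1988.

\bibitem{mm10} G.~Meinsma and L.~Mirkin, Sampling from a system-theoretic viewpoint: Part II, Noncausal solutions. \emph{IEEE Trans. Signal Process.} 58, 2010.

\bibitem{mm12} G.~Meinsma and L.~Mirkin, $L^2$ sampled signal reconstruction with causality constraints, Parts I and II. \emph{IEEE Trans. Signal Process.} 60, 2012.

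\bibitem{michaeli} T.~Michaeli, V.~Pohl and Y.~C. Eldar, U-invariant sampling: extrapolation and causal interpolation from generalized samples. \emph{IEEE Trans. Signal Process.} 59, 2011.

\bibitem{moulin} P.~Moulin, M.~Anitescu, K.~O. Kortanek and F.~A. Potra, The role of linear semi-infinite programming in signal-adapted QMF bank design. \emph{IEEE Trans. Signal Process.} 45, 1997.

\bibitem{sarason} D.~Sarason, Generalized interpolation in $H^\infty$. \emph{Trans. Amer. Math. Soc.} 127, 1967.

\bibitem{shek} H.~S. Shekhawat, Frequency truncated discrete-time system norm. arXiv preprint, January 2019.

\bibitem{sm21} H.~S. Shekhawat and G.~Meinsma, A sampled-data approach to optimal relaxed-causal sampling. \emph{Math. Control Signals Systems} 33, 2021.

\bibitem{tsat} M.~K. Tsatsanis and G.~B. Giannakis, Principal component filter banks for optimal multiresolution analysis. \emph{IEEE Trans. Signal Process.} 43, 1995.

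\bibitem{tuqan} J.~Tuqan and P.~P. Vaidyanathan, A state space approach to the design of globally optimal FIR energy compaction filters. \emph{IEEE Trans. Signal Process.} 48, 2000.

\bibitem{unser} M.~Unser, On the optimality of ideal filters for pyramid and wavelet signal approximation. \emph{IEEE Trans. Signal Process.} 41, 1993.

\bibitem{vaaler} J.~D. Vaaler, Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12, 1985.

\end{thebibliography}

\end{document}
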